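# The Optimal Guaranteed Cost of Leader Tracking over a Directed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the best achievable guaranteed cost of leader tracking depends on the control graph. The agents are identical and linear. The quadratic cost is maximized over initial errors bounded at each agent, and over all couplings, on any coupling graph, that satisfy integral quadratic constraints (IQCs) with bounded total gain per agent. We assume that one agent-sized linear matrix inequality (LMI) is feasible and that the coupling can excite a non-decaying mode.

On every digraph rooted at the leader, the optimal cost of weighted consensus protocols is shown to equal an explicit spanning-tree index $\Phi$, up to constants independent of the graph. A static protocol on a tree attains this order. On graphs of bounded degree, this protocol is also compared with all finite-order linear time-invariant controllers that use local relative measurements and exchange no messages. They improve on it by at most a constant factor when sensing is bidirectional or is a directed tree, and by at most a logarithmic factor otherwise. On a $d$-dimensional grid of $N$ agents, one of which observes the leader, the optimal cost per agent has order $N$ for $d=1$, $\log^2N$ for $d=2$, and $1$ for $d\ge3$.

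## 1. Introduction

In leader-follower control, a few agents observe a leader and the rest must track it using measurements relative to their neighbors. Cheng, Ugrinovskii and Wen [1] studied this problem for agents that also interact physically. The interactions are uncertain and satisfy IQCs, and they act over a directed graph that may differ from the control graph. That paper gives sufficient LMI conditions and minimizes an upper bound on a quadratic cost. Related designs appear in [2], [3]. Such bounds leave open how small the cost can be made, and whether a static consensus protocol is the right controller. The underlying optimization problem is nonconvex.

Limits of performance have mostly been obtained for special structures. Spatially invariant feedback on lattices is treated in [4] for static controllers, and in [5] for controllers with one additional state, which may be shared with neighbors. The benefit of asymmetric and spatially varying gains on a chain was demonstrated in [6], [7]. Prescribed protocols on directed lattices and trees are analyzed in [8], [9]. These papers use stochastic, stability margin or $H_\infty$ criteria.

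The work closest to our lower bound is that of Middleton and Braslavsky [10]. They combine high-frequency attenuation with a Bode integral for strings of heterogeneous linear controllers that obey uniform high-frequency bounds. Farnam and Sarlette [11] allow nonlinear and communicating controllers on a string, but require them to be identical and to have a fixed sampling period.

The main contribution of this paper is to identify the graph quantity that governs the optimal cost. Give each agent a speed $a_i$, and let a signal take time $1/a_i$ to pass through it. The index $\Phi$ is the least total speed with which the leader's signal reaches every agent in unit time. Under the assumptions stated in the abstract, we prove the following.

- On every rooted digraph, the best consensus protocol has guaranteed cost of order $\Phi$.
- On bounded-degree graphs, the lower bound extends to heterogeneous dynamic controllers of any order, with no prior bound on gain or bandwidth. It loses only a constant for bidirectional graphs and directed trees, and a logarithm for other digraphs.
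- For exponentially unstable agents on bounded-degree graphs, $\Phi$ also gives the optimum up to logarithmic factors when the coupling graph is fixed and known, as in [1].

The weights matter greatly. On a three-dimensional grid with one informed agent, the optimal cost per agent is bounded. It is at least of order $N^{1/3}$ for the equal weights used in [1], and at least of order $N^{2/3}$ for any symmetric weights.

The paper is organized as follows. Section 2 defines the index and states the problem. Section 3 contains the main results and their proofs. Section 4 describes the computation of the protocol, Section 5 treats grids of pendulums, and Section 6 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1 Graph theory

Let $V=\{1,\dots,N\}$ be the set of followers and let $0$ denote the leader. The control graph $\mathcal G$ assigns to each $i\in V$ the set $T_i\subset(V\cup\{0\})\setminus\{i\}$ of nodes that $i$ observes. Node $i$ is *pinned* if $0\in T_i$.

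A *path* of length $r$ is a sequence $i_0,\dots,i_r$ with $i_{l+1}\in T_{i_l}$. It is *simple* if its nodes are distinct. We write $\rho(i,j)$ for the least length of a path from $i$ to $j$, and $\rho(i,U)=\min_{j\in U}\rho(i,j)$. Throughout, every follower is assumed to have a path to $0$. Put
$$D=\max_i\rho(i,0),\qquad \Delta=\max_i|T_i|.$$
The graph is *bidirectional* if $j\in T_i\Leftrightarrow i\in T_j$ for all $i,j\in V$. It is a *directed tree* if $\Delta=1$. Let $\gamma=1$ in these two cases, and $\gamma=\log_2(2D)$ otherwise.

Given $a\in(0,\infty)^V$, the *delay* of a path $i_0,\dots,i_r$ is $\sum_{l<r}1/a_{i_l}$. Let $\tau(a)$ be the maximum over $i\in V$ of the least delay of a path from $i$ to $0$. The *tracking index* is
$$\Phi=\inf_a\ \tau(a)\sum_{i\in V}a_i. \tag{1}$$

A *spanning tree* is a choice of parents $\pi(i)\in T_i$ that leads every node to $0$. For such a tree, define
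$$h_i=1+\Big(\sum_{j:\,\pi(j)=i}h_j^2\Big)^{1/2},\qquad \Phi_\pi=\sum_{i:\,\pi(i)=0}h_i^2. \tag{2}$$
Then, moving away from the leader, define
$$t_i=1\ \text{ if }\pi(i)=0,\qquad a_i=h_i/t_i,\qquad t_j=t_i-1/a_i\ \text{ if }\pi(j)=i. \tag{3}$$

**Lemma 1.** The gains (3) give every tree path a delay of at most $1$, and they satisfy
$$a_i\ge1,\qquad a_i^2\ge\sum_{j:\,\pi(j)=i}a_j^2,\qquad \sum_ia_i=\Phi_\pi. \tag{4}$$
Moreover, $\Phi=\min_\pi\Phi_\pi$ and $\max\{N,D^2\}\le\Phi\le ND$.

*Proof:* If $i$ has children $j$, then $t_j=t_i(h_i-1)/h_i>0$ and $\sum_ja_j^2=(h_i-1)^2/t_j^2=a_i^2$. Since $t_i\le1\le h_i$, we have $a_i\ge 1$, and the delay from $i$ to $0$ is $1-t_i+t_i/h_i\le1$. The gains in the subtree of $i$ sum to $h_i^2/t_i$. This is clear at a leaf, and follows inductively from $h_i/t_i+(h_i-1)^2/t_j=h_i^2/t_i$. Hence (4) holds and $\Phi\le\Phi_\pi$.

Conversely, take any $a$ and a tree $\pi$ of least-delay paths. We claim that if all tree delays from the subtree of $i$ to $\pi(i)$ are at most $t$, then the gains in that subtree sum to at least $h_i^2/t$. This holds at a leaf. Otherwise, induction and the Cauchy–Schwarz inequality bound the sum below by
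$$\frac1{1/a_i}+\frac{(h_i-1)^2}{t-1/a_i}\ge\frac{h_i^2}{t}.$$
Thus $\tau(a)\sum a_i\ge\Phi_\pi$. The final bounds follow from $a_i\ge1$ in (4), from $\max_ih_i\ge D$, and from the choice $a\equiv1$ in (1). $\square$

### 2.2 Problem formulation

The leader and the followers have states in $\mathbb R^n$ and satisfy
$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+B_1u_i+B_2w_i,\qquad w_i=\sum_{j\in S_i}\varphi_{ij}(x_j-x_i).$$
The sets $S_i\subset(V\cup\{0\})\setminus\{i\}$ define the coupling graph. Each $\varphi_{ij}$ is a causal linear operator on $L_{2e}$ satisfying the IQC
$$\int_0^t|\varphi_{ij}y|^2\le\int_0^t|C_{ij}y|^2\qquad\text{for all }t\ge0,\ y\in L_{2e}.$$
By causality, this is equivalent to imposing the IQC along a sequence $t_l\to\infty$, as in [1].

Fix $\kappa>0$. The class $\Xi$ consists of all choices of $S_i$, $C_{ij}$ and $\varphi_{ij}$ such that
$$\sum_{j\in S_i}\|C_{ij}\|\le\kappa\qquad\text{for every }i.$$
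In contrast with [1], the coupling graph is thus part of the uncertainty, and the leader may act on followers.

A *linear protocol* has the form
$$\hat u_i(s)=\sum_{j\in T_i}K_{ij}(s)\big(\hat x_j(s)-\hat x_i(s)\big), \tag{5}$$
where hats denote Laplace transforms. The $K_{ij}$ are arbitrary proper real-rational matrices, possibly unstable, with zero initial state. They may depend on the whole graph. A *consensus protocol* is the special case $K_{ij}=g_{ij}K$, with a constant matrix $K$ and weights $g_{ij}\ge0$. The protocol of [1] has unit weights.

Let $e_i=x_i-x_0$. For given $Q>0$ and $R>0$, the cost is
$$\mathcal J=\sum_{i=1}^N\int_0^\infty\big(e_i'Qe_i+u_i'Ru_i\big)\,dt.$$
The *guaranteed cost* $\Gamma$ of a protocol is the supremum of $\mathcal J$ over $\Xi$ and over initial errors with $|e_i(0)|\le1$ for all $i$. Let $\Gamma_0$ be the same supremum with $w=0$. The guaranteed cost for any one admissible choice of $S_i$ and $C_{ij}$ lies between $\Gamma_0$ and $\Gamma$.

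**Problem 1.** Determine how the infimum of $\Gamma$ depends on $\mathcal G$, and find a protocol whose cost has that order.

The letters $c$ and $C$ denote positive constants that depend only on $A,B_1,B_2,Q,R,\kappa$. They may change from line to line.

## 3. The Main Result

We first state the assumptions on the agent and two known results.

**Assumption 1.** There are $P=P'>0$ and $\beta>0$ such that
$$A'P+PA-\beta PB_1B_1'P+PB_2B_2'P+4\kappa^2I<0. \tag{6}$$

By the Schur complement, (6) is an LMI in $(P^{-1},\beta)$. If $(A,B_1)$ is stabilizable, it is feasible for small $\kappa$. If also $\operatorname{range}B_2\subset\operatorname{range}B_1$, it is feasible for every $\kappa$: solve $A'P+PA-PB_1B_1'P+(4\kappa^2+1)I=0$ and take $\beta$ large.

**Assumption 2.** The matrix $A$ has an eigenvalue $s_0$ with $\operatorname{Re}s_0\ge0$ and a corresponding left eigenvector $\eta^*$ such that $\eta^*B_2\ne0$.

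**Fact 1** (Nesterov [12], in dual form). For every real symmetric $X\ge0$ there is a diagonal matrix $X_d\ge X$ such that $\operatorname{tr}X_d\le\frac\pi2\max z'Xz$. The maximum is over vectors with entries $\pm1$.

**Fact 2** (small gain theorem, [13, Theorem 9.1]). Let $H\in RH_\infty$. If $(I-H\Psi)^{-1}\in RH_\infty$ for every $\Psi\in RH_\infty$ with $\|\Psi\|_\infty\le b$, then $\|H\|_\infty<1/b$.

**Theorem 1.**

(a) Under Assumption 1 there is a constant $\mu>0$, independent of the graph, with the following property. For every spanning tree $\pi$, the protocol
$$u_i=\mu a_iB_1'P\,(x_{\pi(i)}-x_i) \tag{7}$$
with the gains (3) has $\Gamma\le C\Phi_\pi$. In particular, an optimal tree gives $\Gamma\le C\Phi$.

(b) Under Assumption 2, every consensus protocol has $\Gamma\ge c\,\Phi$.

(c) Under Assumption 2, every linear protocol has
$$\Gamma\ge\frac{c\,\Phi}{\Delta^4\gamma}.$$

For unstable agents, nearly the same lower bound holds with no coupling at all. It therefore holds for every fixed coupling graph.

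**Theorem 2.** If $A$ has an eigenvalue with positive real part, then every linear protocol has
$$\Gamma_0\ge\frac{c\,\Phi}{\Delta^4\gamma\,\log_2(2N)}.$$

The main work lies in Theorem 1(c). We extract from the cost a bandwidth $\theta_i$ for each agent. Signals whose frequency is far above these bandwidths are shown to decay along the graph. The three-lines theorem then adds up the delays incurred at all frequency scales, and a routing argument converts the result into a bound on (1).

### 3.1 The upper bound

*Proof of Theorem 1(a):* Choose $\varepsilon>0$ so that (6) remains true with $4\kappa^2+2\varepsilon$ in place of $4\kappa^2$. Put $y_i=B_1'Pe_i$ and $y_0=0$, so that $u_i=-\mu a_i(y_i-y_{\pi(i)})$. Fix $t<\infty$, take signal norms in $L_2[0,t]$, and let
$$\mathcal E=\max_i\|e_i\|^2,\qquad\mathcal Y=\max_i\|y_i\|^2,\qquad\Theta=\|P\|+\beta\mathcal Y+4\kappa^2\mathcal E.$$
The IQCs give $\|w_i\|^2\le4\kappa^2\mathcal E$ for every coupling graph.

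By (6),
$$\frac d{dt}e_i'Pe_i\le\beta|y_i|^2+|w_i|^2+2y_i'u_i.$$
Integrate this inequality and use $2y'(y-\tilde y)=|y-\tilde y|^2+|y|^2-|\tilde y|^2$. The result is
$$\frac{\|u_i\|^2}{\mu a_i}+\mu a_i\big(\|y_i\|^2-\|y_{\pi(i)}\|^2\big)\le\Theta. \tag{8}$$
Divide by $\mu a_i$ and sum along a tree path to the leader. Since its delay is at most $1$,
$$\mathcal Y\le\Theta/\mu. \tag{9}$$

Next use the $P$-orthogonal decomposition $\mathbb R^n=\ker(B_1'P)\oplus\operatorname{range}B_1$. It gives $e_i=\zeta_i+\Pi y_i$, where $B_1'P\zeta_i=0$ and $\Pi$ is a fixed matrix with range in that of $B_1$. By (6) and completion of squares,
$$\frac d{dt}\zeta_i'P\zeta_i=2\zeta_i'P(A\zeta_i+A\Pi y_i+B_2w_i)\le-(4\kappa^2+\varepsilon)|e_i|^2+|w_i|^2+c_1|y_i|^2,$$
where $c_1$ does not depend on $\mu$ or on the graph. Integrating and maximizing over $i$ yields
$$\varepsilon\mathcal E\le\|P\|+c_1\mathcal Y. \tag{10}$$
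Take $\mu=2(\beta+4\kappa^2c_1/\varepsilon)$. Then (9) and (10) give $\Theta\le(1+4\kappa^2/\varepsilon)\|P\|+\Theta/2$. Hence $\Theta\le C$ and $\mathcal E\le C$.

Finally, multiply (8) by $a_i$ and sum over $i$. The coefficient of $\|y_i\|^2$ is $\mu(a_i^2-\sum_{\pi(j)=i}a_j^2)$, which is nonnegative by (4). Therefore $\sum_i\|u_i\|^2\le\mu\Theta\Phi_\pi$. Also $\sum_i\|e_i\|^2\le N\mathcal E\le C\Phi_\pi$. Letting $t\to\infty$ completes the proof. $\square$

### 3.2 The lower bound for consensus protocols

Write (5) as $\hat u=-\mathcal K(s)\hat e$. When $w=0$, we have $\hat e=\mathcal R(s)e(0)$, where
$$\mathcal R(s)=\big(I\otimes(sI-A)+(I\otimes B_1)\mathcal K(s)\big)^{-1}. \tag{11}$$
From now on assume $\Gamma_0<\infty$, since otherwise the lower bounds are trivial. Then $\mathcal R$ is stable and strictly proper, and the cost for $w=0$ is $e(0)'Xe(0)$ for some $X\ge0$. Let $\lambda$ be the least eigenvalue of $R$.

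**Lemma 2.** We have $N\le C\Gamma_0$ and $\operatorname{tr}X\le C\Gamma_0$. There are numbers $\theta_i\ge0$ such that
$$\sum_i\theta_i\le C\Gamma_0,\qquad z^*Xz\le\sum_i\theta_i|z_i|^2\quad\text{for all }z\in\mathbb C^{nN}.$$

*Proof:* If $w=0$ and $|e_i(0)|=1$, then $1\le2\|e_i\|\|\dot e_i\|\le C(\|e_i\|^2+\|u_i\|^2)$, with norms in $L_2[0,\infty)$. Summing over $i$ gives $N\le C\Gamma_0$. Every sign vector $z$ satisfies $z'Xz\le n\Gamma_0$. Apply Fact 1, and let $\theta_i$ be the largest entry of $X_d$ in block $i$. $\square$

**Lemma 3.** If $\Gamma<\infty$, then the functions $H_j(s)=\sum_k\mathcal R_{jk}(s)B_2$ satisfy
$$\|H_j\|_\infty\le2/\kappa\qquad\text{for all }j\in V. \tag{12}$$

*Proof:* Fix $j$, and let $\Psi\in RH_\infty$ have $\|\Psi\|_\infty\le\kappa/2$. Take $\varphi_{i0}=-\Psi$ for all $i$ and $\varphi_{ij}=\Psi$ for $i\ne j$, with no other couplings. This choice belongs to $\Xi$. By linearity, $w_i=\Psi e_j$ for every $i$.

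For $e(0)=\mathbf 1\otimes B_2\xi$ we obtain $\hat e_j=(I-H_j\Psi)^{-1}H_j\xi$. The cost is finite for every $\xi$, so $(I-H_j\Psi)^{-1}H_j$ is stable. Hence $(I-H_j\Psi)^{-1}=I+(I-H_j\Psi)^{-1}H_j\Psi$ is stable, and Fact 2 applies. $\square$

*Proof of Theorem 1(b):* Assume $\Gamma<\infty$. Here $\mathcal K=L\otimes K$, where $L$ is the pinned Laplacian of the weights. Put $a_i=L_{ii}=\sum_{j\in T_i}g_{ij}$.

Choose $\xi$ with $\eta^*B_2\xi=1$, and define $\vartheta_j=\operatorname{Re}\big(\eta^*B_1KH_j(s_0)\xi\big)$ and $\vartheta_0=0$. By (11), the stacked matrix $H$ satisfies
$$\big(I\otimes(s_0I-A)+L\otimes B_1K\big)H(s_0)=\mathbf 1\otimes B_2.$$
Multiplying by $I\otimes\eta^*$ and $\xi$ gives $L\vartheta=\mathbf 1$. By (12), $|\vartheta_j|\le C\|K\|$.

The equation $\sum_jg_{ij}(\vartheta_i-\vartheta_j)=1$ shows that $a_i>0$ and that some $j\in T_i$ has $\vartheta_j\le\vartheta_i-1/a_i$. A sequence of such steps cannot cycle, so it reaches the leader with delay at most $\vartheta_i$. Thus
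$$\tau(a)\le\max_i\vartheta_i\le C\|K\|. \tag{13}$$

Let $\mathcal Kz_l=\varsigma_lv_l$ be a singular value decomposition, with $\{z_l\}$ and $\{v_l\}$ orthonormal. The Lyapunov equation for $X$ gives
$$\lambda\varsigma_l^2\le2|z_l'X(I\otimes A)z_l|+2\varsigma_l|z_l'X(I\otimes B_1)v_l|.$$
Divide by $\varsigma_l$ and sum over those $l$ with $\varsigma_l\ge1$. Use the inequality $\sum_l|z_l'Mv_l|\le\|M\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Including the remaining singular values, we get
$$\|K\|\operatorname{tr}L\le\|\mathcal K\|_*\le nN+\frac2\lambda\big(\|A\|+\|B_1\|\big)\operatorname{tr}X\le C\Gamma_0.$$
Together with (13) and (1), this proves
$$\Gamma\ge\Gamma_0\ge c\,(\operatorname{tr}L)\max_i\vartheta_i\ge c\,\Phi. \tag{14}$$
$\square$

For unit weights, $\vartheta$ is the vector from which the Lyapunov function of [1] is built.

### 3.3 The lower bound for dynamic protocols

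A set $U\subset V$ is *rooted* if each of its nodes has a path to $0$ inside $\bar U=U\cup\{0\}$. The empty set is rooted.

At level $k=0,1,\dots$, call node $i$ *fast* if $\theta_i>8^k$, and *slow* otherwise. Choose a rooted set $U_k$ that maximizes its number of fast nodes minus its number of slow nodes. Comparison with the empty set shows that at least half of $U_k$ is fast. Hence $U_k$ is empty for large $k$, and
$$\sum_{k\ge0}8^k|U_k|\le2\sum_i\sum_{k:\,8^k<\theta_i}8^k\le\frac{16}7\sum_i\theta_i\le C\Gamma_0. \tag{15}$$

Define the boundary and the exterior of $U_k$ by
$$Z_k=\{i\in V\setminus U_k:\ T_i\cap\bar U_k\ne\emptyset\},\qquad O_k=V\setminus(U_k\cup Z_k).$$
A simple path in $V\setminus U_k$ that ends in $Z_k$ can be added to $U_k$, and the enlarged set is rooted. Maximality therefore gives the following property.

> **(P)** At least half of the nodes of any simple path in $V\setminus U_k$ that ends in $Z_k$ are slow. In particular, every node of $Z_k$ is slow.

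Call $\chi\in\mathbb C^{nN}$ a *response at $s$* if
$$(sI-A)\chi_i=B_1\sum_{j\in T_i}K_{ij}(s)(\chi_j-\chi_i)\qquad\text{for every unpinned }i. \tag{16}$$

**Lemma 4.** There is a number $\sigma$ with $2\|A\|+1\le\sigma\le C\Delta^4$ for which the following holds. If $\operatorname{Re}s\ge8^k\sigma$ and $s$ is not a pole of any $K_{ij}$, then every response at $s$ satisfies
$$|\chi_i|\le\max_{z\in U_k\cup Z_k}2^{-\rho(i,z)}|\chi_z|\qquad\text{for all }i\in V. \tag{17}$$

*Proof:* Only $i\in O_k$ needs attention, since otherwise we may take $z=i$. Let $W$ be the coordinate projection onto the slow nodes. Put
$$\mathcal N=-\big(I\otimes(sI-A)^{-1}B_1\big)\mathcal K,\qquad G=(I-\mathcal N)^{-1}\mathcal N.$$
By (11),
$$G=-\big(I\otimes(sI-A)^{-1}B_1\big)\,\mathcal K\mathcal R\,\big(I\otimes(sI-A)\big).$$

*Step 1: slow nodes have little influence.* The vector $-\mathcal K\mathcal Rv$ is the Laplace transform of the control generated by $e(0)=v$ and $w=0$. If $v$ is supported on slow nodes, Lemma 2 bounds the energy of this control by $8^k|v|^2/\lambda$. The Cauchy–Schwarz inequality then gives
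$$|\mathcal K(s)\mathcal R(s)v|^2\le\frac{8^k|v|^2}{2\lambda\operatorname{Re}s}\le\frac{|v|^2}{2\lambda\sigma}.$$
Also $\|(sI-A)^{-1}\|\,\|sI-A\|\le3$ for $|s|\ge2\|A\|+1$. Hence $\|GW\|\le3\|B_1\|(2\lambda\sigma)^{-1/2}$. Set $\delta=(6\Delta)^{-2}$, and choose $\sigma$ in the stated range so that $\|GW\|\le\delta/2$.

*Step 2: elimination of the fast nodes.* The matrix
$$I-\mathcal N(I-W)=(I-\mathcal N)(I+GW)$$
is invertible. Let $E$ be its inverse and put $M=E\mathcal NW$. Then $M=(I+GW)^{-1}GW$, so $\|M\|\le\delta$.

Equation (16) says that $\chi=\mathcal N\chi+p$, where $p$ is supported on pinned nodes. Therefore
$$\chi=M\chi+Ep.$$

Let a *walk* be a path that may also stay at a node for a step. By the Cayley–Hamilton theorem, $E$ is a polynomial in $\mathcal N(I-W)$. Thus $E_{ij}\ne0$ requires a walk from $i$ to $j$ all of whose terms after the first are fast. Similarly, $M_{ij}\ne0$ requires a walk of positive length from $i$ to a slow node $j$ whose intermediate terms are fast.

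A walk can leave $O_k$ only by entering $Z_k$, and the nodes of $Z_k$ are slow. No node of $O_k$ is pinned. So $Ep$ vanishes on $O_k$, and the walks that contribute to the rows of $M$ indexed by $O_k$ remain in $O_k\cup Z_k$. Dropping the index $k$, we obtain
$$\chi_O=M_{OO}\chi_O+M_{OZ}\chi_Z=\sum_{m\ge1}M_{OO}^{m-1}M_{OZ}\,\chi_Z.$$

*Step 3: decay.* Suppose that block $(i,z)$ of $M_{OO}^{m-1}M_{OZ}$ is nonzero. Then there is a walk from $i$ to $z$ in $V\setminus U_k$ with exactly $m$ slow terms after the first. Erase its loops and delete $i$. What remains is a simple path ending at $z$, with at least $\rho(i,z)$ nodes, at most $m$ of which are slow. By (P), $m\ge\rho(i,z)/2$. Hence
$$|\chi_i|\le\sum_{z\in Z_k}2\,(6\Delta)^{-\rho(i,z)}|\chi_z|.$$
At most $\Delta^r$ nodes lie at distance $r$ from $i$. Since $\sum_{r\ge1}2\Delta^r(6\Delta)^{-r}2^r=1$, inequality (17) follows. $\square$

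The next lemma carries these estimates down to a fixed frequency. No constant is lost between successive levels, which is what allows their contributions to add.

**Lemma 5.** Let $\chi(s)$ be a rational vector function that satisfies (16) identically. Let $0\le\alpha<\operatorname{Re}s_1\le\|A\|+1$. Suppose that, for every $i$,
$$|\chi_i(s)|\le\Lambda\quad\text{on }\operatorname{Re}s\ge\alpha,\qquad|\chi_i(s_1)|\ge1.$$
Then, for every $i$,
$$\sum_{k\ge0}8^{-k}\rho(i,\bar U_k)\le\frac87+\frac{2\sigma\log_2\Lambda}{\operatorname{Re}s_1-\alpha}. \tag{18}$$

*Proof:* Put $\sigma_k=8^k\sigma$ and $r_k(i)=\rho(i,U_k\cup Z_k)$. Fix an integer $k_1$ and let
$$f_k(i)=\sum_{l=k}^{k_1}\frac{r_l(i)}{2\sigma_l}.$$
We prove by downward induction on $k$ that
$$|\chi_i(s)|\le\Lambda\,2^{-f_k(i)(\operatorname{Re}s-\alpha)}\qquad\text{for all }i\text{ and }\alpha\le\operatorname{Re}s\le\sigma_k. \tag{19}$$
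For $k=k_1+1$ this is the hypothesis.

Suppose (19) holds for $k+1$. If $z\in U_k\cup Z_k$, then $r_k(i)\le\rho(i,z)$ and $r_l(i)\le\rho(i,z)+r_l(z)$ for every $l$. It follows that
$$f_k(i)\le f_{k+1}(z)+\rho(i,z)/\sigma_k.$$
On the line $\operatorname{Re}s=\sigma_k$, Lemma 4 and the induction hypothesis now give
$$|\chi_i(s)|\le\Lambda\max_z2^{-\rho(i,z)-f_{k+1}(z)(\sigma_k-\alpha)}\le\Lambda\,2^{-f_k(i)(\sigma_k-\alpha)}.$$
The finitely many excluded points are covered by continuity.

The function $2^{f_k(i)(s-\alpha)}\chi_i(s)$ is bounded and analytic in the strip $\alpha\le\operatorname{Re}s\le\sigma_k$. Its norm is at most $\Lambda$ on both edges. Hadamard's three-lines theorem gives (19) for $k$.

Take $k=0$ and $s=s_1$, let $k_1\to\infty$, and use $\rho(i,\bar U_k)\le r_k(i)+1$. $\square$

It remains to construct speeds from the sets $U_k$.

**Lemma 6.** Let $U_{-1}=V$, and let $U_0,U_1,\dots$ be rooted sets that are eventually empty. Suppose that $F\ge1$ and $\sum_{k\ge0}8^{-k}\rho(i,\bar U_k)\le F$ for all $i$. Then
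$$\Phi\le16\,\gamma F\,\Omega,\qquad\text{where }\ \Omega=\sum_{k\ge0}8^k|U_{k-1}|.$$

*Proof:* For each $k\ge0$ we construct a set $Y_k$ with $U_{k-1}\subset Y_k\subset V$ and $|Y_k|\le3|U_{k-1}|$. Every $x\in\bar U_{k-1}$ will have a path to $\bar U_k$, called its *leg*, all of whose nodes except the last lie in $Y_k$.

Put $a=\sum_k8^k\mathbf 1_{Y_k}$, so that $\sum_ia_i\le3\Omega$. Starting from any $i$, successive legs of lengths $\ell_0,\ell_1,\dots$ lead to $0$ with delay at most $\sum_k8^{-k}\ell_k$. We bound this sum in three cases.

*Directed trees.* Take $Y_k=U_{k-1}$ and follow the unique path. Then $\ell_k\le\rho(i,\bar U_k)$, so the delay is at most $F$.

*Bidirectional graphs.* We use the shallow-light tree construction of [14]. The function $d_k(x)=\rho(x,\bar U_k)$ changes by at most $1$ across any edge, including edges to the leader. Let $v_0=0,v_1,\dots$ be a depth-first tour of a spanning tree of $\bar U_{k-1}$. It has length $2|U_{k-1}|$.

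Mark time $0$. Then mark time $t$ whenever $t-t'>d_k(v_t)$, where $t'$ is the last marked time. For each marked $t$, add to $U_{k-1}$ a shortest path from $v_t$ to $\bar U_k$, omitting its last node. At most $2|U_{k-1}|$ nodes are added. Let $Y_k$ be the resulting set.

From an unmarked $v_t$, go back along the tour to $v_{t'}$ and follow the path added there, stopping early if $0$ is reached. Since $t-t'\le d_k(v_t)$ and $d_k(v_{t'})\le2d_k(v_t)$, this leg has length at most $3d_k(v_t)$. Consequently,
$$\ell_k\le3\Big(d_k(i)+\sum_{l<k}\ell_l\Big).$$
Multiplying by $8^{-k}$ and summing gives $\sum8^{-k}\ell_k\le3F+\frac37\sum8^{-k}\ell_k$. The delay is thus at most $21F/4$.

*General digraphs.* Every node is within distance $R_k=\lfloor8^kF\rfloor$ of $\bar U_k$. This remains true if $U_k$ is replaced by the empty set whenever $8^k\ge D$, and we make that replacement.

Take a spanning tree of $\bar U_{k-1}$ directed toward $0$. Some residue class of the depth modulo $R_k$ contains at most $|U_{k-1}|/R_k$ followers. Form $Y_k$ by adding a shortest path to $\bar U_k$ from each of them, again omitting the last node. Any node of $U_{k-1}$ reaches one of these followers, or the leader, within $R_k$ steps. Hence $\ell_k\le2R_k$. There are at most $2+\log_8D\le2\log_2(2D)$ legs, so the delay is at most $4\gamma F$.

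In all three cases, (1) gives the claim. $\square$

*Proof of Theorem 1(c):* Assume $\Gamma<\infty$. Choose a unit vector $\xi$ with $\eta^*B_2\xi\ne0$. The function $(sI-A)^{-1}B_2\xi$ has a pole at $s_0$. Hence there is a point $s_1$, depending only on the agent data and $\kappa$ and not an eigenvalue of $A$, such that
$$0<\operatorname{Re}s_1\le\|A\|+1,\qquad|(s_1I-A)^{-1}B_2\xi|\ge1+2/\kappa.$$
Let $q(s)$ be the multiple of $\det(sI-A)/(s+1)^n$ with $q(s_1)=1$, and put
$$\chi_j(s)=q(s)\big[(sI-A)^{-1}B_2-H_j(s)\big]\xi.$$
For unpinned $i$, equation (11) gives
$$(sI-A)H_i+B_1\sum_{j\in T_i}K_{ij}(H_i-H_j)=B_2,$$
so $\chi$ satisfies (16). By (12), $|\chi_j(s_1)|\ge1$, and $|\chi_j(s)|\le C$ on $\operatorname{Re}s\ge0$.

Lemma 5 with $\alpha=0$ shows that Lemma 6 applies with $F=C\Delta^4$. By Lemma 2 and (15), $\Omega\le C\Gamma_0$. Therefore $\Phi\le C\Delta^4\gamma\,\Gamma_0\le C\Delta^4\gamma\,\Gamma$. $\square$

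*Proof of Theorem 2:* Let $Av=s_1v$, with $|v|=1$ and $\operatorname{Re}s_1>0$. Put
$$\chi_j(s)=\frac{s_1+1}{s+1}\Big[v-(s-s_1)\sum_k\mathcal R_{jk}(s)v\Big].$$
As above, (11) implies (16). Also $\chi_j(s_1)=v$.

The function $\sum_k\mathcal R_{jk}v$ is the Laplace transform of a signal with energy at most $C\Gamma_0$. Hence $|\chi_j(s)|\le C(1+\sqrt{\Gamma_0})$ for $\operatorname{Re}s\ge\alpha=\frac12\operatorname{Re}s_1$. Lemmas 5 and 6, together with $\Omega\le C\Gamma_0$, give
$$\Phi\le C\Delta^4\gamma\,\Gamma_0\log_2(2+\Gamma_0).$$
If $\Gamma_0\le N^2$, this proves the claim. Otherwise $\Gamma_0>\Phi$ by Lemma 1. $\square$

**Remark 1.** The proofs of Theorem 1(b) and (c) bound $\Gamma_0$, and they use the coupling only through (12). Up to sign, $H_j$ is the transfer function to $e_j$ from an input applied to the leader through $B_2$. The same lower bounds therefore hold for uncoupled agents that must follow a maneuvering leader with the uniform $L_2$ gain bound (12).

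**Remark 2.** Theorem 2 needs exponential instability. Take uncoupled scalar integrators with $Q=R=1$, and let $m_i$ be the size of the subtree of $i$. The protocol $u_i=\sqrt{m_i}\,(x_{\pi(i)}-x_i)$ gives
$$\frac d{dt}\sum_i\sqrt{m_i}\,e_i^2=-\sum_i(e_i^2+u_i^2).$$
On a directed chain this yields $\Gamma_0\le N^{3/2}$, whereas $\Phi=N^2$. A similar square-root profile occurs for symmetric gains in [7].

## 4. The Computational Algorithm

Theorem 1(a) separates the design into an agent problem and a graph problem.

- Solve the LMI (6), and compute $\mu$ as in the proof of Theorem 1(a). Neither step involves the graph.
- Choose a spanning tree. Compute $h_i$ from (2) in one pass toward the leader, and $a_i$ from (3) in one pass away from it.
- Apply the protocol (7).

The two passes take $O(N)$ operations. We do not give an efficient method for minimizing $\Phi_\pi$ exactly. For bidirectional graphs, however, the standard device of hierarchical nets produces a good tree.

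Measure distance in the undirected graph on $V\cup\{0\}$. For each $k\ge0$, greedily choose a maximal set $\mathcal X_k\subset V$ whose nodes are at distance at least $2^k$ from each other and from $0$. Put $b_k=2^k|\mathcal X_k|^{1/2}$. Then $\mathcal X_0=V$, and $\mathcal X_k$ is empty exactly when $2^k>D$.

**Theorem 3.** For a bidirectional graph,
$$\frac1{32}\sum_kb_k^2\le\Phi\le4\Big(\sum_kb_k\Big)^2. \tag{20}$$
A tree with $\Phi_\pi\le4(\sum_kb_k)^2\le128\log_2(2D)\,\Phi$ can be found in polynomial time.

*Proof:* Join each node of $\mathcal X_k$ to $\mathcal X_{k+1}\cup\{0\}$ by a shortest path. By maximality, its length is less than $2^{k+1}$. Add $2^{k+1}/b_k$ to the speed of each node of this path except the last. The total speed is at most $4\sum b_k$, and every node reaches $0$ with delay at most $\sum b_k$. By the proof of Lemma 1, a tree of least-delay paths has $\Phi_\pi\le4(\sum b_k)^2$.

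For the lower bound, take any $a$, scaled so that $\tau(a)=1$. For $k\ge1$, consider the first $2^{k-1}$ nodes of a least-delay path from each point of $\mathcal X_k$. These segments are disjoint and lie in $V$. At least half of the nodes in each have $a_i\ge2^{k-2}$, since otherwise the delay would exceed $1$. Hence
$$|\{i:a_i\ge2^{k-2}\}|\ge2^{k-2}|\mathcal X_k|.$$
This also holds for $k=0$. Multiplying by $2^{k-2}$ and summing gives $2\sum_ia_i\ge\frac1{16}\sum_kb_k^2$. The last assertion follows from the Cauchy–Schwarz inequality. $\square$

## 5. Example

Consider the linearized pendulums of [1], for which
$$A=\begin{bmatrix}0&1\\-\omega_0^2&0\end{bmatrix}$$
and $B_1$, $B_2$ are nonzero multiples of $[0\ \ 1]'$. Assumptions 1 and 2 hold for every $\kappa$.

On the directed chain used in [1], formulas (2) and (3) give $\Phi=N^2$ and $a_i\equiv N$. Equal weights are therefore optimal on this graph among all linear protocols, up to a constant factor.

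Now place the pendulums on the grid $\{1,\dots,\nu\}^d$, with $N=\nu^d\ge2$. Each observes its nearest neighbors, and exactly one observes the leader. In this section the constants may also depend on $d$.

**Corollary 1.** On this grid, under Assumptions 1 and 2, the infimum of $\Gamma/N$ over all linear protocols has the order shown in the second column below. Protocol (7) attains that order. The last two columns are lower bounds, up to constants, for restricted consensus protocols.

| Dimension | Optimal $\Gamma/N$ | Weights $g_{ij}\in\{0,1\}$ | Symmetric weights |
|---|---|---|---|
| $d=1$ | $N$ | $N$ | $N^2$ |
| $d=2$ | $\log^2N$ | $N^{1/2}$ | $N$ |
| $d\ge3$ | $1$ | $N^{1/d}$ | $N^{2/d}$ |

*Proof:* By Theorem 1, the optimal $\Gamma$ has the order of $\Phi$. For $d=1$, Lemma 1 gives $N^2/4\le\Phi\le N^2$. In general, a packing argument gives $|\mathcal X_k|\le CN2^{-kd}$, so $b_k\le C\sqrt N\,2^{k(1-d/2)}$. By (20) and Lemma 1, $N\le\Phi\le CN$ for $d\ge3$, and $\Phi\le CN\log^2N$ for $d=2$.

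For the lower bound when $d=2$, take the gains (3) of an optimal tree and let $V_k=\{i:a_i\ge2^k\}$. Since $\sum_{k:\,2^k>a_i}2^{-k}\le2/a_i$ and tree delays are at most $1$,
$$\sum_{k\ge0}2^{-k}\rho(i,\bar V_k)\le2\qquad\text{for all }i. \tag{21}$$
By (4), each $V_k$ is rooted. Covering a depth-first tour of $\bar V_k$ by balls shows that at most $Cr(|V_k|+r)$ nodes lie within distance $r\ge1$ of it.

Put $m_k=2^k|V_k|+N$. For $2^k\le\nu$, take $r=c\,2^kN/m_k$ with $c$ small. If $r\ge1$, at least half of the nodes are farther than $r$ from $\bar V_k$. In either case, the average of $\rho(i,\bar V_k)$ over $i$ is at least $(r-1)/2$. Averaging (21) therefore gives the first of the inequalities
$$\sum_{2^k\le\nu}\frac N{m_k}\le C,\qquad\sum_{2^k\le\nu}\frac{m_k}N\le\frac{2\Phi}N+\log_2(2\nu).$$
The second follows from $\sum_k2^k|V_k|\le2\sum_ia_i$. By the Cauchy–Schwarz inequality, the product of the two sums is at least $(\log_2\nu)^2$. Together with $\Phi\ge N$, this gives $\Phi\ge cN\log^2N$.

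The remaining columns follow from (14). For weights in $\{0,1\}$, we have $\operatorname{tr}L\ge N$, and (13) gives $\max_i\vartheta_i\ge D/\Delta$. For symmetric weights, let $\varrho_i=\rho(i,0)$. Then $\varrho'L\varrho\le\operatorname{tr}L$, and so
$$(\mathbf 1'\varrho)^2=(\vartheta'L\varrho)^2\le(\vartheta'L\vartheta)(\varrho'L\varrho)\le N\max_i\vartheta_i\,\operatorname{tr}L.$$
Since $\mathbf 1'\varrho\ge cN\nu$, we obtain $\Gamma/N\ge c\nu^2$. $\square$

## 6. Conclusions

Under Assumptions 1 and 2, with the coupling graph treated as uncertain, the optimal guaranteed cost of consensus tracking has the order of the index $\Phi$ on every rooted digraph. A static protocol on a spanning tree attains this order. On bidirectional graphs of bounded degree and on directed trees, linear time-invariant controller dynamics can improve the cost by at most a constant factor.

It remains open whether the factor $\log_2(2D)$ in Theorem 1(c) is needed for other digraphs. The sharp order for a fixed coupling graph and agents without exponentially unstable modes is also not determined here. Nonlinear, time-varying and communicating controllers are outside the scope of the lower bounds. Some restriction on communication is essential, since unlimited exact messages would let every agent reconstruct its own tracking error, as noted in [11].

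## References

[1] Y. Cheng, V. Ugrinovskii and G. Wen, "Guaranteed cost tracking for uncertain coupled multi-agent systems using consensus over a directed graph," Australian Control Conference, 2013. arXiv:1309.0365.

[2] Y. Cheng and V. Ugrinovskii, "Leader-follower tracking control with guaranteed consensus performance for interconnected systems with linear dynamic uncertain coupling," arXiv:1502.04205.

[3] J. Jiao, H. L. Trentelman and M. K. Camlibel, "Distributed linear quadratic tracking control for leader-follower multi-agent systems: A suboptimality approach," arXiv:1911.11611.

[4] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[5] E. Tegling, P. Mitra, H. Sandberg and B. Bamieh, "On fundamental limitations of dynamic feedback control in regular large-scale networks," arXiv:1710.02880.

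[6] P. Barooah, P. G. Mehta and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[7] F. Lin, M. Fardad and M. R. Jovanović, "Optimal control of vehicular formations with nearest neighbor interactions," arXiv:1112.4113.

[8] F. Lin, "Performance of leader-follower multi-agent systems in directed networks," arXiv:1606.02269.

[9] M. Pirani, H. Sandberg and K. H. Johansson, "A graph-theoretic approach to the $\mathcal H_\infty$ performance of dynamical systems on directed and undirected networks," arXiv:1804.10483.

[10] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[11] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

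[12] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[13] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[14] S. Khuller, B. Raghavachari and N. Young, "Balancing minimum spanning trees and shortest-path trees," *Algorithmica*, vol. 14, 1995.
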